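# The Value of a Biased Sender: Screening with Bounded Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** A receiver with finite memory must approve or reject a proposal, and a sender who always wants approval decides when the evidence stops. With two states of nature, Liu and Miao (2026) show that screening the sender is useless and that her bias costs the receiver exactly one memory state. We ask whether she can ever be better than an honest source. With three states of nature she can be worth any amount of memory: for every $N$, there is a problem in which three memory states and a biased sender improve on the prior, while $N$ memory states and an honest source do not. When one state of nature is bad, we find the exact threshold for learning and, for an explicit range of priors, the optimal payoff. In that range the optimal design adds a single settlement offer to a test. For arbitrary finite problems with weak signals, an honest source yields first-order gains only from a difference in means, whereas a biased sender yields them from any failure of the convex order. Yet screening never removes more than a fraction $1/e$ of the receiver's errors.

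## 1 Introduction

An agency with limited capacity that depends on a sophisticated applicant appears doubly handicapped. It can process little evidence, and part of its capacity goes to guarding against the applicant. But the applicant can make calculations that the agency cannot, and her choices may reveal their results. Can a boundedly rational decision-maker put a more rational counterpart to work? Can he be better off with her than with a source that has no agenda? If so, how much memory is she worth?

We study these questions in the model of Liu and Miao (2026). A receiver commits to an automaton with $m$ memory states, and an informed sender chooses when to stop a stream of public signals. With two states of nature, their answer is negative. It is optimal to use a *parsimonious* protocol, which rejects any sender who stops early. The receiver then does exactly as well as the learner of Hellman and Cover (1970) with $m-1$ states.

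We change only the number of states of nature. A proposal can now be good in more than one way, and a small automaton cannot test for all of them at once. The receiver can instead devote his memory to one kind of merit and offer a *settlement*: a fixed probability of approval for a sender who stops. Good types whom the test would penalize take the settlement.

The resulting change in the condition for learning is simple. Suppose there is one bad state, with prior odds $\kappa\ge1$. Let $\gamma_\theta(h,l)$ measure how strongly signal $h$, relative to signal $l$, favors the good state $\theta$. Averaging over good states, the receiver can improve on his prior if and only if some pair of signals satisfies
$$
\mathbb E\big[\gamma_\theta(h,l)^{m-1}\big]>\kappa\quad\text{(honest source)},\qquad
\mathbb E\big[\max\{1,\gamma_\theta(h,l)\}^{m-2}\big]>\kappa\quad\text{(biased sender)}.
$$
The smaller exponent is the cost found by Liu and Miao. The truncation at one is the benefit of screening, and it can outweigh any given increase in memory. The main step in the proof is a bound on the approval probabilities of all types simultaneously. It also shows that, for a range of priors, one settlement offer is optimal among all protocols.

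Two further results apply to every finite set of states of nature. With weak signals, we characterize when the gain from learning is of first order, and we compute its coefficient for binary signals. In the other direction, screening lowers the error probability by at most the factor $1-1/e$. The unbounded savings that we exhibit occur where learning is difficult and a little accuracy costs a lot of memory.

Screening an agent who always wants acceptance is an old idea. It appears in plea bargaining (Grossman and Katz, 1983) and in persuasion with limited verification (Glazer and Rubinstein, 2004). Closest to our mechanism is Hancart (2022), who shows that a dominated test can belong to an optimal menu. A settlement is an uninformative test, so the example in Section 3 follows his logic. His feasible tests are given, whereas here the tests and the menu must be built from the same $m$ states. Bates et al. (2022) and Chugg, Ghosh and Ramdas (2026) study approval of strategic applicants without memory constraints. In finite-memory testing, Lakshmanan and Chandrasekaran (1979) treat composite hypotheses with an honest source, and Managoli and Prabhakaran (2026) treat an adversary who selects the sampling distribution. To our knowledge, the memory that screening can save in this model has not been studied.

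## 2 Model

### 2.1 Basic Setup

The state of nature $\theta$ is drawn from a full-support prior on a finite set $\Theta$. This set is partitioned into nonempty sets of *good* states $\Theta_H$ and *bad* states $\Theta_L$. Write $p=\Pr(\Theta_H)$ and $\kappa=(1-p)/p$. Let $\mathbb E_H$ and $\mathbb E_L$ denote expectations over $\theta$ conditional on the two sets.

The receiver (he) earns 1 if he approves in a good state or rejects in a bad state, and 0 otherwise. The sender (she) knows $\theta$, her *type*, and earns 1 from approval and 0 from rejection. Signals are i.i.d. on a finite set $S$, with a full-support distribution $\pi^\theta$.

The receiver commits to a **protocol** $\Pi=(f,g,a)$ on a set $M$ of at most $m$ memory states. It consists of a transition function $f:M\times S\to\Delta(M)$, an initial distribution $g$, and approval probabilities $a:M\to[0,1]$. Throughout,
$$m\ge3,\qquad n:=m-2.$$
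The sender sees the protocol and the memory state. In each period she either stops or generates a signal. If she stops in state $i$, or if $i$ is absorbing, the receiver approves with probability $a(i)$. Infinite play gives both players zero.

A protocol is **parsimonious** if it has two absorbing states, with $a=0$ and $a=1$, and every other state is transient with $a=0$.

**Example 1.** In the *two-sided problem*, $\Theta_L=\{0\}$, and $\Theta_H=\{+,-\}$ with equal weights. Signals are $h$ and $l$, with
$$\pi^+(h)=q,\qquad \pi^0(h)=\tfrac12,\qquad \pi^-(h)=1-q,\qquad q\in(\tfrac12,1).$$
Write $\rho=q/(1-q)$. For instance, a biomarker deserves funding if it is correlated with a disease in either direction.

### 2.2 Expected Payoffs

Let $P^\theta(i,j)=\sum_s\pi^\theta(s)f(i,s)(j)$. Call $W\subseteq M$ *admissible* if it can be reached from every memory state. Such a set is reached almost surely, and by full support admissibility does not depend on $\theta$. Let $z_W^\theta$ be the expected value of $a$ at the first visit to $W$.

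We use two standard facts about optimal stopping of finite chains (Dynkin and Yushkevich, 1969, Chapter III). The sender's value function $v^\theta$ is the smallest function satisfying $v\ge a$ and $v\ge P^\theta v$. The set $\{v^\theta=a\}$ is admissible, and stopping on it is optimal. Her approval probability is therefore
$$z^\theta=\sum_i g(i)v^\theta(i)=\max_{W\text{ admissible}}z_W^\theta. \tag{1}$$
The receiver's payoff is
$$U^R=1-p+p\big(\mathbb E_Hz^\theta-\kappa\,\mathbb E_Lz^\theta\big). \tag{2}$$
A best response that fails to end the game gives him weakly less. In all our strategic constructions absorption is certain, so the choice among best responses is irrelevant.

Let $V_m$ be the supremum of (2) over all protocols, and $V_m^{\rm par}$ the supremum over parsimonious ones. In the **non-strategic benchmark**, an honest source supplies signals forever, and $z^\theta$ is replaced by the expected long-run average of $a$. Denote the resulting supremum by $V_m^{\rm ns}$. A parsimonious protocol performs identically in both settings, so $V_m^{\rm par}\le\min\{V_m,V_m^{\rm ns}\}$. For $|\Theta|=2$, Liu and Miao prove that $V_m=V_m^{\rm par}=V_{m-1}^{\rm ns}$.

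## 3 Examples

Take Example 1 with $p=\frac12$. A three-state protocol starts in state 2, moves to an absorbing approval state on $h$, and moves to an absorbing rejection state on $l$. Its performance depends on $a(2)$.

| | $z^+$ | $z^0$ | $z^-$ | $U^R$ |
|---|---|---|---|---|
| $a(2)=0$ | $q$ | $\frac12$ | $1-q$ | $\frac12$ |
| $a(2)=\frac12$ | $q$ | $\frac12$ | $\frac12$ | $\frac12+\frac14(q-\frac12)$ |

Without a settlement, the test helps one good type exactly as much as it hurts the other. The settlement removes the harm and gives nothing extra to the bad type. The resulting gain is linear in $q-\frac12$. By Theorem 4, the gain from an honest source is at most quadratic for any fixed memory size.

To use more memory, fix a full-support reference distribution $\pi^0$. For $\alpha,\beta\in\Delta(S)$, $c\in[0,1]$ and $x>0$, define
$$
\gamma_\theta(\alpha,\beta)=\frac{\sum_s\alpha(s)\,\pi^\theta(s)/\pi^0(s)}{\sum_s\beta(s)\,\pi^\theta(s)/\pi^0(s)},
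\qquad
\Lambda(c,x)=\frac{cx}{1-c+cx}.
$$
We write $\gamma_\theta(h,l)$ when $\alpha$ and $\beta$ are point masses at $h$ and $l$. The map $\Lambda$ multiplies the odds of $c$ by $x$.

A **ladder** with parameters $\alpha,\beta$ and $c,\epsilon\in(0,1)$ is a line of transient states, called rungs, entered at the bottom. Let $\eta=\frac12\min_s\pi^0(s)$. On signal $s$, the ladder moves up with probability $\eta\alpha(s)/\pi^0(s)$ and down with probability $\eta\beta(s)/\pi^0(s)$, with two exceptions:

- The upward move from the top rung is the *upper exit*, and its probability is multiplied by $\epsilon c$.
- The downward move from the bottom rung is the *lower exit*, and its probability is multiplied by $\epsilon(1-c)$.

With the remaining probability the ladder stays put. This is Liu and Miao's absorbing version of the Hellman–Cover automaton, with general weights on signals.

A **settlement protocol** with offer $b$ is a ladder with $n$ rungs whose upper and lower exits lead to absorbing approval and rejection. It has $a=b$ on the bottom rung and $a=0$ on the others. It is parsimonious when $b=0$.

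**Lemma 1.** *As $\epsilon\to0$, type $\theta$ leaves a ladder with $k$ rungs by the upper exit with probability tending to $\Lambda(c,\gamma_\theta(\alpha,\beta)^k)$, provided she never stops. In a settlement protocol,*
$$z^\theta\to\max\{b,\ \Lambda(c,\gamma_\theta(\alpha,\beta)^n)\}.$$
*In the non-strategic benchmark, $m$ states can approach the approval probabilities $\Lambda(c,\gamma_\theta(\alpha,\beta)^{m-1})$.*

Proofs not given in the text are in the appendix.

## 4 Structure of Optimal Protocols

### 4.1 The Scope of Parsimony

The example relies on having two good types. The first theorem shows that this is necessary, and it bounds the gain from screening in every problem.

**Theorem 1.**

(i) *If $|\Theta_H|=1$, then $V_m=V_m^{\rm par}$.*

(ii) *In every problem,*
$$1-V_m\ \ge\ \Big(1-\frac1e\Big)\big(1-V_m^{\rm par}\big)\ \ge\ \Big(1-\frac1e\Big)\big(1-V_m^{\rm ns}\big).$$

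For (i), the receiver imposes the good type's stopping rule on everyone. For (ii), he draws a threshold uniformly from $[1/e,1]$ and approves when $a$ first reaches it. The calculation is the one behind the constant $1/e$ in the prophet inequality of Hill and Kertz (1983). We do not claim that the constant is sharp here.

### 4.2 A Simultaneous Bound

A general protocol may make a different offer in every memory state, and every type may stop on a different set. The next result reduces all these possibilities to $n$ pairs of weights that are common to all types.

**Proposition 1.** *Fix a protocol and a reference distribution $\pi^0$. Let $z^0$ be the sender's value when signals follow $\pi^0$. There are $n$ pairs $(\alpha_i,\beta_i)\in\Delta(S)^2$ such that, for every full-support distribution $\pi^\theta$,*
$$z^\theta\le\Lambda\Big(z^0,\ \prod_{i=1}^n\max\{1,\gamma_\theta(\alpha_i,\beta_i)\}\Big). \tag{3}$$

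In each memory state, some signals raise the continuation value of type $0$ and some lower it. These define $\alpha_i$ and $\beta_i$. The proof bends the value function of type $0$ once for each state, until it dominates the value function of type $\theta$.

With one good and one bad type, (3) gives Liu and Miao's likelihood-ratio bound directly for all protocols. With several good types, it shows how they compete for memory. In Example 1, each of the $n$ factors can help type $+$ or type $-$, but not both.

## 5 Payoff Characterization

In this section $\Theta_L=\{0\}$, and $\pi^0$ is the bad type's signal distribution. The signal set and the good types are arbitrary. We assume $\kappa\ge1$, so acting on the prior yields $1-p$.

**Theorem 2.** *The following equivalences hold, with maxima taken over $h,l\in S$:*
$$
\begin{aligned}
V_m>1-p&\iff\max_{h,l}\ \mathbb E_H\big[\max\{1,\gamma_\theta(h,l)\}^{m-2}\big]>\kappa,\\
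V_m^{\rm par}>1-p&\iff\max_{h,l}\ \mathbb E_H\big[\gamma_\theta(h,l)^{m-2}\big]>\kappa,\\
V_m^{\rm ns}>1-p&\iff\max_{h,l}\ \mathbb E_H\big[\gamma_\theta(h,l)^{m-1}\big]>\kappa.
\end{aligned}
$$
*Whenever $V_m>1-p$, a settlement protocol that reacts to only two signals improves on the prior.*

For the optimal payoff, let $\Gamma=\max_{\theta\in\Theta_H}\max_{h,l}\gamma_\theta(h,l)^n$.

**Theorem 3.** *If $\kappa\ge(1+\Gamma)^2/(4\Gamma)$, then*
$$V_m=1-p+p\max_{c\in[0,1],\ \alpha,\beta\in\Delta(S)}\Big\{\mathbb E_H\,\Lambda\big(c,\max\{1,\gamma_\theta(\alpha,\beta)\}^n\big)-\kappa c\Big\}. \tag{4}$$
*This payoff is approached by settlement protocols with $b=c$.*

The receiver thus puts all his transient memory into one test and offers the bad type her chance of passing it. Good types whom the test favors supply evidence until he decides. Those whom it penalizes supply none, and are nevertheless approved with probability $c$.

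**Corollary 1.** *In Example 1, $\Gamma=\rho^{m-2}$, and*
$$V_m>1-p\iff\kappa<\frac{1+\Gamma}2,\qquad V_m^{\rm ns}>1-p\iff\kappa<\cosh\big((m-1)\log\rho\big).$$
*If $(1+\Gamma)^2/(4\Gamma)\le\kappa<(1+\Gamma)/2$, then*
$$V_m=1-p+\frac p2\cdot\frac{\big(\sqrt\Gamma-\sqrt{2\kappa-1}\big)^2}{\Gamma-1}.$$

The formula covers a fraction $(1+\Gamma)/(2\Gamma)$ of the interval of odds $\kappa\ge1$ at which learning is possible. This fraction always exceeds one half and tends to one as signals weaken.

Some restriction on the prior is needed in Theorem 3. In Example 1, the right side of (4) always treats one good type like the bad type. But for a fixed prior $V_m\to1$ as $m\to\infty$, since a large automaton can run a large fixed-sample test.

As $\rho\to1$, the first threshold in Corollary 1 exceeds one by a term linear in $\log\rho$, and the second by a quadratic term. This gives the separation announced in the abstract.

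**Corollary 2** (The value of a biased sender). *For all integers $K\ge1$ and $m\ge3$, there is a two-sided problem with $\kappa>1$ in which*
$$V_{Km}^{\rm ns}=1-p\qquad\text{and}\qquad V_m\ge1-p+\frac1{7000K^2}.$$

A receiver with $K$ times as much memory and an honest source cannot improve on the prior at all. The gain from the biased sender is small for large $K$, but it does not vanish as $m$ grows.

## 6 Implications for Learning from Weak Signals

We now allow any numbers of good and bad types. Let $p=\frac12$, fix a full-support $\pi^0$, and suppose
$$\pi^\theta(s)\ \propto\ \pi^0(s)\exp\big(\delta\,t^\theta(s)\big),\qquad\delta>0.$$
Normalize the vectors $t^\theta\in\mathbb R^S$ by $t^\theta(l)=0$ for a fixed signal $l$. When $S=\{h,l\}$, identify $t^\theta$ with the number $t^\theta(h)$. Write $\|t\|=\max_st(s)-\min_st(s)$ and $x_+=\max\{x,0\}$.

**Theorem 4.** *The following hold when $m\delta$ is sufficiently small, with all constants independent of $m$ and $\delta$.*

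(i) *With an honest source,*
$$V_m^{\rm ns}=\frac12+\frac{(m-1)\delta}8\,\big\|\mathbb E_Ht^\theta-\mathbb E_Lt^\theta\big\|+O(m^2\delta^2).$$

(ii) *If $\mathbb E_H\varphi(t^\theta)\le\mathbb E_L\varphi(t^\theta)$ for every convex $\varphi:\mathbb R^S\to\mathbb R$, then $V_m=\frac12+O(m^2\delta^2)$. Otherwise, for $m\ge|\Theta_H|+2$, the gain $V_m-\frac12$ lies between two positive multiples of $m\delta$.*

(iii) *With binary signals,*
$$V_m=\frac12+\frac{(m-2)\delta}8\,D+O\big((m\delta)^{3/2}\big),$$
*where $D$ is the largest value of $\mathbb E_H\varphi(t^\theta)-\mathbb E_L\varphi(t^\theta)$ over the functions $\varphi(t)=(t-\tau)_+$ and $\varphi(t)=(\tau-t)_+$, $\tau\in\mathbb R$. Settlement protocols achieve this expansion.*

To first order, an automaton on its own computes an affine function of the type. The sender's optimization turns this into a maximum of affine functions. She therefore permits first-order learning unless the bad types are a mean-preserving spread of the good types. With binary signals, one offer captures the whole first-order gain, however many types there are.

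**Corollary 3.** *For every integer $r\ge2$, there is a binary-signal problem with $r+1$ types in which, as $\delta\to0$, a receiver with an honest source needs at least a constant times $\delta^{-(1-1/r)}$ memory states to match $V_3$.*

## 7 Discussion of Assumptions

**The Sender's Information.** The gains do not require private information. Suppose the sender shares the receiver's prior but remembers every signal. Take any of our protocols and slow it down, applying $f$ with probability $\zeta$ and staying put otherwise. This leaves each $z^\theta$ unchanged, and no stopping rule yields more than $z^\theta$ conditional on $\theta$.

The sender can watch $\lfloor\zeta^{-1/2}\rfloor$ signals, during which the memory moves with probability at most $\zeta^{1/2}$. As $\zeta\to0$, she identifies $\pi^\theta$ with probability tending to one and can then stop as that type would. Her optimal payoff thus tends to the prior mean of $z^\theta$, which forces each conditional approval probability to tend to $z^\theta$. The receiver can therefore approach the same payoffs using only the sender's superior memory.

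**Messages.** Suppose that before each signal the sender selects a message from a finite set chosen by the receiver, and that transitions may depend on it. Let $\bar\gamma_\theta=\max_{h,l}\gamma_\theta(h,l)$.

**Proposition 2.** *With messages and $\Theta_L=\{0\}$, the receiver's optimal payoff at every prior is*
$$1-p+p\max_{c\in[0,1]}\big\{\mathbb E_H\Lambda(c,\bar\gamma_\theta^{\,n})-\kappa c\big\}.$$

Good types then no longer compete for memory. In Example 1, the error is of order $\rho^{-n/2}$ as $n\to\infty$. Without messages, the product in (3) is at most $\rho^{n/2}$ for one good type, so the error is at least of order $\rho^{-n/4}$. Theorem 1(ii) thus depends on stopping being the sender's only instrument.

**The Receiver's Commitment.** A settlement calls for a random action, but the receiver may be willing to randomize. In Example 1 with $\kappa\ge1$, set the offer equal to the bad type's exact continuation value. Type $+$ continues, type $-$ settles, and the bad type is indifferent. If she settles with total probability $1/(2\kappa)$, the posterior after a settlement is exactly $\frac12$. This parallels Hancart's finding that commitment to actions has no value for menus of tests.

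## Appendix: Omitted Proofs

### A Proof of Lemma 1

Put $x=\gamma_\theta(\alpha,\beta)$. Under $\theta$, this is the ratio of the unmodified upward and downward probabilities. Number the rungs $1,\dots,k$. Let $w_i$ be the probability of the upper exit from rung $i$, with $w_0=0$ and $w_{k+1}=1$. The increments $d_i=w_{i+1}-w_i$ sum to one and satisfy
$$\Pr(\text{up from }i)\,d_i=\Pr(\text{down from }i)\,d_{i-1}.$$
Hence $d_k=d_0(1-c)/(cx^k)$, and $d_i=O(\epsilon)d_0$ for $0<i<k$. It follows that $w_1=d_0\to\Lambda(c,x^k)$. In a settlement protocol, stopping on any rung but the first yields zero, so $z^\theta=\max\{b,w_1\}$.

For the benchmark we use the Hellman–Cover chain. Place $m$ states in a line, with the same unmodified moves and no exits. Multiply the upward probability from state 1 by $\epsilon c$, and the downward probability from state $m$ by $\epsilon(1-c)$. Approve only in state $m$. By detailed balance, the stationary masses of states $m$ and 1 have ratio $cx^{m-1}/(1-c)$, and all other masses are $O(\epsilon)$. ∎

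### B Proof of Theorem 1

(i) Fix a protocol and let $W$ be the good type's optimal stopping set. By (1), replacing every $z^\theta$ with $z_W^\theta$ preserves her approval probability and weakly lowers those of the bad types. It therefore weakly raises (2).

If $|W|=1$, then $z_W^\theta$ is constant in $\theta$, and a lottery over two absorbing states implements it. If $|W|\ge2$, replace $W$ by two absorbing states. Redirect all initial and transition probability assigned to $j\in W$ to approval and rejection in proportions $a(j)$ and $1-a(j)$. Set $a=0$ on the remaining states, which are transient because $W$ is admissible. This parsimonious protocol has at most $m$ states and implements $z_W^\theta$.

(ii) Fix a protocol. Let $a^*$ be the largest value of $a$ visited when signals continue forever. For $y\in(0,1]$, put $Z_y^\theta=\Pr^\theta(a^*\ge y)$.

These probabilities are implemented by a parsimonious protocol $\Pi_y$ with at most $m$ states. Merge the states with $a\ge y$ into an absorbing approval state. Merge the states from which those cannot be reached into an absorbing rejection state. The other states are then transient, and we give them $a=0$. If either merged set is empty, $Z_y^\theta$ is identically 0 or identically 1, and two states suffice.

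Any type can stop when $a$ first reaches $y$, so $z^\theta\ge yZ_y^\theta$. No stopping rule yields more than $a^*$, so $z^\theta\le\int_0^1Z_y^\theta\,dy$. Therefore
$$\int_{1/e}^1Z_y^\theta\,dy\le z^\theta\int_{1/e}^1\frac{dy}y=z^\theta,
\qquad
\int_{1/e}^1(1-Z_y^\theta)\,dy\le1-z^\theta.$$
Apply the first inequality to bad types and the second to good types, and average under the prior:
$$\Big(1-\frac1e\Big)(1-V_m^{\rm par})\le\int_{1/e}^1\big(1-U^R(\Pi_y)\big)\,dy\le1-U^R(\Pi).$$
Taking the infimum over $\Pi$ and using $V_m^{\rm par}\le V_m^{\rm ns}$ completes the proof. ∎

### C Proofs of Propositions 1 and 2

**Proof of Proposition 1.** Let $v$ be the sender's value function under $\pi^0$. Define
$$u_i(s)=\sum_jf(i,s)(j)\big(v(j)-v(i)\big)_+,\qquad d_i(s)=\sum_jf(i,s)(j)\big(v(i)-v(j)\big)_+.$$
Since $v\ge P^0v$, we have $\pi^0\cdot u_i\le\pi^0\cdot d_i$.

Let $I=\{i:u_i\ne0\}$. For $i\in I$, full support gives $d_i\ne0$, so $\min v<v(i)<\max v$. Thus $|I|\le n$. For $i\in I$, set
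$$\alpha_i(s)=\frac{\pi^0(s)u_i(s)}{\pi^0\cdot u_i},\qquad\beta_i(s)=\frac{\pi^0(s)d_i(s)}{\pi^0\cdot d_i}.$$
Complete the list to $n$ pairs by adding pairs with $\alpha=\beta$. The list does not depend on $\theta$.

Fix $\theta$, and put $x_i=\max\{1,\gamma_\theta(\alpha_i,\beta_i)\}$ and $X=\prod_{i\in I}x_i$. For $i\in I$,
$$\frac{\pi^\theta\cdot u_i}{\pi^\theta\cdot d_i}=\gamma_\theta(\alpha_i,\beta_i)\,\frac{\pi^0\cdot u_i}{\pi^0\cdot d_i}\le x_i. \tag{5}$$

Let $\psi$ be the continuous piecewise linear function on $[0,1]$ with $\psi(0)=0$, $\psi(1)=1$, and slope at $y$ proportional to
$$\prod_{i\in I:\ v(i)<y}x_i^{-1}.$$
It is increasing and concave. Hence $\psi(y)\ge y$ and $\psi\circ v\ge a$.

We claim that $P^\theta(\psi\circ v)\le\psi\circ v$. From a state $i\notin I$, the value $v$ cannot rise, so the inequality holds there. For $i\in I$, the left and right slopes of $\psi$ at $v(i)$ satisfy $\psi'_-\ge x_i\psi'_+$. Concavity and (5) then give
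$$P^\theta(\psi\circ v)(i)-\psi(v(i))\le\psi'_+\,\pi^\theta\cdot u_i-\psi'_-\,\pi^\theta\cdot d_i\le0.$$

By the minimality of $v^\theta$, we obtain $v^\theta\le\psi\circ v$. Jensen's inequality yields $z^\theta\le\psi(z^0)$. Finally, the largest and smallest slopes of $\psi$ have ratio $X$, so for $c\in(0,1)$,
$$\frac{\psi(c)}c\le X\,\frac{1-\psi(c)}{1-c}.$$
This says that $\psi(c)\le\Lambda(c,X)$, which also holds at $c=0$ and $c=1$. ∎

**Proof of Proposition 2.** The bad type's value function $v$ satisfies $v\ge a$, and $v\ge P^0v$ for the transition matrix of every message. Repeat the preceding proof with $I=\{i:\min v<v(i)<\max v\}$ and $x_i=\bar\gamma_\theta$. For each state and message, either $u_i=0$, or $i\in I$ and (5) holds. Hence $\psi\circ v$, evaluated along the memory process, is a bounded supermartingale under every strategy of type $\theta$. Optional stopping gives $z^\theta\le\Lambda(z^0,\bar\gamma_\theta^{\,n})$, which proves the upper bound.

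For the lower bound, use a settlement protocol with $b=0$, and let the message name the pair $(h,l)$ used in the current period. Absorption is certain under every message strategy. Under $\pi^0$, the transition probabilities do not depend on the message, so $z^0\to c$. By Lemma 1, type $\theta$ secures $\Lambda(c,\bar\gamma_\theta^{\,n})$ in the limit by always naming her best pair. ∎

### D Preliminaries: Polynomial Representation

Say that a function of $\pi\in(0,\infty)^S$ has *degree $k$* if it equals $A(\pi)/(A(\pi)+B(\pi))$, where $A$ and $B$ are homogeneous polynomials of degree $k$ with nonnegative coefficients, not both zero. Multiplying $A$ and $B$ by $\sum_s\pi(s)$ shows that degree $k$ implies degree $k+1$. The use of tree formulas to obtain such representations follows Leighton and Rivest (1986).

**Lemma 2.** *As functions of $\pi^\theta$, each $z_W^\theta$ and each non-strategic approval probability has degree $m-1$. For a parsimonious protocol, $z^\theta$ has degree $m-2$.*

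*Proof.* Let $W$ be reachable from every state of a finite chain $P$. A *$W$-forest* assigns a successor $F(i)\ne i$ to each $i\notin W$ without forming a cycle. Its weight is $\prod_{i\notin W}P(i,F(i))$. The probability of first entering $W$ at $j$, starting from $i$, equals the total weight of forests in which $i$ leads to $j$, divided by the total weight of all forests (Freidlin and Wentzell, 1998, Chapter 6, §3).

Each $P^\theta(i,j)$ is linear in $\pi^\theta$ with nonnegative coefficients. So $z_W^\theta$ has degree $|M\setminus W|\le m-1$. For a parsimonious protocol, take $W$ to be its two absorbing states.

The long-run average of $a$ is the limit, as $\epsilon\to0$, of its expectation when the chain is stopped with probability $\epsilon/(1+\epsilon)$ in each period. Represent this stopping by giving each state a terminal copy, and apply the formula to the set of copies. Up to a common factor, each forest has weight $\epsilon^r$ times a product of $|M|-r$ entries of $P^\theta$, where $r\ge1$. In the limit, only the positive-weight forests with the smallest $r$ remain. By full support, these are the same for all $\pi^\theta$. The limit therefore has degree $|M|-r\le m-1$. ∎

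**Lemma 3.** *Let $R$ have degree $k$, and let $R_t(y)$ be its value at the vector $(\pi^0(s)e^{yt(s)})_{s\in S}$. For every $r\ge1$ and $y\in\mathbb R$,*
$$|R_t^{(r)}(y)|\le C_r(k\|t\|)^r,$$
*where $C_r$ depends only on $r$, and $C_1=C_2=\frac14$.*

*Proof.* By homogeneity, assume $\min_st(s)=0$. Draw a term of $A$ or $B$ with probability proportional to its value. Let $\xi$ indicate that the term comes from $A$. Let $Y\in[0,k\|t\|]$ be the sum of $t(s)$ over its $k$ factors. Then $R_t(y)=\mathbb E_y\xi$, and differentiating any expectation in $y$ gives the covariance with $Y$. In particular,
$$R_t'=\operatorname{Cov}_y(\xi,Y),\qquad R_t''=\mathbb E_y\big[(\xi-\mathbb E_y\xi)(Y-\mathbb E_yY)^2\big].$$
Since $\operatorname{Var}\xi\le\frac14$ and $\operatorname{Var}Y\le\frac14(k\|t\|)^2$, the first two bounds follow. By induction, $R_t^{(r)}$ is a signed sum of products of moments, each of total degree $r$ in $Y$, and the number of terms depends only on $r$. ∎

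### E Proof of Theorem 2

*Sufficiency.* Apply Lemma 1 with a maximizing pair $(h,l)$. Use $b=c$ in the first case, $b=0$ in the second, and the benchmark chain in the third. In each case $z^0\to c$. Since $\Lambda(c,x)=cx+O(c^2)$, the stated inequality makes $\mathbb E_Hz^\theta-\kappa z^0$ positive when $c$, and then $\epsilon$, is small enough.

*Necessity.* In each case let $J$ denote the maximum in the statement. By (2), it suffices to show that $\mathbb E_Hz^\theta\le Jz^0$.

For a general protocol, let $x_i(\theta)\ge1$ be the factors in (3). Since $\Lambda(c,X)\le cX$ for $X\ge1$, the arithmetic–geometric mean inequality gives
$$z^\theta\le z^0\prod_{i=1}^nx_i(\theta)\le\frac{z^0}n\sum_{i=1}^nx_i(\theta)^n.$$
Convexity of $1/x$ implies $\gamma_\theta(\alpha,\beta)\le\sum_{h,l}\alpha(h)\beta(l)\gamma_\theta(h,l)$. The function $\max\{1,x\}^n$ is nondecreasing and convex, so
$$x_i(\theta)^n\le\sum_{h,l}\alpha_i(h)\beta_i(l)\max\{1,\gamma_\theta(h,l)\}^n.$$
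The weights do not depend on $\theta$. Hence $\mathbb E_Hx_i(\theta)^n\le J$, as required.

In the other two cases, Lemma 2 gives $z^\theta=A(\pi^\theta)/C(\pi^\theta)$, where $C=A+B$ has degree $k=m-2$ or $k=m-1$, respectively. We may assume $A\ne0$. Both $A(\pi^\theta)/A(\pi^0)$ and $C(\pi^\theta)/C(\pi^0)$ are averages of products of $k$ ratios $\pi^\theta(s)/\pi^0(s)$, with weights independent of $\theta$. By convexity of $1/x$, the ratio $z^\theta/z^0$ is at most an average, again with fixed weights, of terms
$$\prod_{i=1}^k\gamma_\theta(h_i,l_i)\le\frac1k\sum_{i=1}^k\gamma_\theta(h_i,l_i)^k.$$
Applying $\mathbb E_H$ completes the proof. ∎

### F Proofs of Theorem 3 and Corollaries 1 and 2

**Proof of Theorem 3.** Lemma 1 with $b=c$, together with continuity in $c$, shows that (4) can be approached.

For the upper bound, fix a protocol. Let $x_i(\theta)$ be the factors in (3) and $X_\theta$ their product. For good types, $X_\theta$ and each $x_i(\theta)^n$ lie in $[1,\Gamma]$. By Proposition 1,
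$$U^R\le1-p+pG(z^0),\qquad\text{where }G(c)=\mathbb E_H\Lambda(c,X_\theta)-\kappa c.$$
The function $G$ is concave because $X_\theta\ge1$. Since $(1-c+cX)^2\ge4c(1-c)X$,
$$G'(c)=\mathbb E_H\frac{X_\theta}{(1-c+cX_\theta)^2}-\kappa\le\frac1{4c(1-c)}-\kappa.$$
At $c^*=1/(1+\Gamma)$, the right side equals $(1+\Gamma)^2/(4\Gamma)-\kappa\le0$. Therefore $G(z^0)\le G(c)$ for $c=\min\{z^0,c^*\}$.

For this $c$, we have $\Lambda(c,e^y)\le\frac12$ on $[0,\log\Gamma]$. Its second derivative in $y$ is $\Lambda(1-\Lambda)(1-2\Lambda)$, so it is convex there. Jensen's inequality gives
$$G(c)\le\frac1n\sum_{i=1}^n\Big\{\mathbb E_H\Lambda\big(c,x_i(\theta)^n\big)-\kappa c\Big\}.$$
Each term is at most the maximum in (4). ∎

**Proof of Corollary 1.** The thresholds follow from Theorem 2, since $\gamma_\pm(h,l)=\rho^{\pm1}$. For general weights, $\gamma_+(\alpha,\beta)>1$ requires $\alpha(h)>\beta(h)$, and $\gamma_-(\alpha,\beta)>1$ requires the reverse. The expression in braces in (4) is therefore at most
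$$\tfrac12\big[\Lambda(c,\Gamma)-(2\kappa-1)c\big],$$
with equality for the pair $(h,l)$. This concave function is maximized at
$$c=\frac{\sqrt{\Gamma/(2\kappa-1)}-1}{\Gamma-1}\in(0,1).$$
Substitution gives the formula. ∎

**Proof of Corollary 2.** Put $x=1/(36K^2)$, $\rho=e^{x/n}$ and $\kappa=(1+e^{x/2})/2$. Then $\Gamma=e^x$, $\kappa\ge1+x/4$ and $p\ge\frac13$. We use $m\le3n$, and $\cosh y\le1+y^2$ for $0\le y\le1$. These give
$$\cosh\big((Km-1)\log\rho\big)\le\cosh(3Kx)\le1+9K^2x^2=1+\frac x4\le\kappa,$$
so $V_{Km}^{\rm ns}=1-p$. Moreover,
$$\frac{(1+\Gamma)^2}{4\Gamma}=\frac{1+\cosh x}2\le1+\frac{x^2}2\le\kappa<\frac{1+\Gamma}2.$$
Corollary 1 now yields
$$V_m-(1-p)=\frac p2\cdot\frac{(e^{x/2}-e^{x/4})^2}{e^x-1}\ge\frac16\cdot\frac{(x/4)^2}{2x}=\frac1{6912K^2}.\qquad∎$$

### G Proofs of Theorem 4 and Corollary 3

Here $U^R=\frac12+\frac12(\mathbb E_Hz^\theta-\mathbb E_Lz^\theta)$. Since $\log\gamma_\theta(\alpha,\beta)=\delta(\alpha-\beta)\cdot t^\theta+O(\delta^2)$, we have, for $k\le m$,
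$$\Lambda\big(\tfrac12,\gamma_\theta(\alpha,\beta)^k\big)=\frac12+\frac{k\delta}4(\alpha-\beta)\cdot t^\theta+O(m^2\delta^2). \tag{6}$$
By Lemma 3 and Taylor's theorem, every function $R$ of degree $m-1$ has a linear functional $L_R$ with
$$R(\pi^\theta)=R(\pi^0)+\delta L_R(t^\theta)+O(m^2\delta^2),\qquad|L_R(t)|\le\frac{m-1}4\|t\|\ \text{ for all }t. \tag{7}$$
The error term is uniform in $R$.

**Part (i).** Lemma 2 and (7) give the upper bound. For the lower bound, apply Lemma 1 and (6) with $k=m-1$. Take $\alpha$ and $\beta$ to be point masses at the largest and smallest coordinates of $\mathbb E_Ht^\theta-\mathbb E_Lt^\theta$.

**Part (ii).** By (1), Lemma 2 and (7), $z^\theta$ is within $O(m^2\delta^2)$ of a maximum of affine functions of $t^\theta$, each with slope $O(m\delta)$. This maximum is convex, which proves both upper bounds.

Now suppose that $\mathbb E_H\varphi(t^\theta)>\mathbb E_L\varphi(t^\theta)$ for some convex $\varphi$, and let $k=|\Theta_H|$. Replace $\varphi$ by the maximum of supporting affine functions at the $k$ good points. This preserves $\mathbb E_H\varphi$ and weakly lowers $\mathbb E_L\varphi$. We may thus assume
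$$\varphi(t)=\max_{1\le j\le k}(\lambda_j+w_j\cdot t).$$
Because $t^\theta(l)=0$, we can adjust $w_j(l)$ so that the coordinates of $w_j$ sum to zero. Put $w_0=0$. Scale $\varphi$ by a small positive constant so that each vector $2^j(w_j-w_{j-1})$ has $\ell_1$-norm at most 2. This vector can then be written as $\alpha_j-\beta_j$ with $\alpha_j,\beta_j\in\Delta(S)$.

Build $k$ ladders with weights $(\alpha_j,\beta_j)$ and $c=\frac12$. Give each one $n'=\lfloor n/k\rfloor\ge m/(6k)$ rungs, and start in the first. An exit from ladder $j$ has two equally likely consequences:

- The protocol is absorbed, in approval after an upper exit and in rejection after a lower exit.
- The protocol moves to the bottom rung of ladder $j+1$, where the offer is $b_j=\frac12+2^jn'\delta\lambda_j/4$. For $j=k$, it instead enters a lottery over the absorbing states with approval probability $b_k$.

The offers lie in $[0,1]$ when $m\delta$ is small. All other transient states have $a=0$, so the sender's only relevant choice is the first offer $j$ that she accepts. As $\epsilon\to0$, Lemma 1 and (6) show that this choice yields
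$$\sum_{i\le j}2^{-i}\Big(\frac12+\frac{n'\delta}4(\alpha_i-\beta_i)\cdot t^\theta\Big)+2^{-j}b_j=\frac12+\frac{n'\delta}4(\lambda_j+w_j\cdot t^\theta),$$
up to $O(m^2\delta^2)$. Maximizing over $j$ gives $z^\theta=\frac12+\frac14n'\delta\varphi(t^\theta)+O(m^2\delta^2)$, which proves the lower bound.

**Part (iii).** Let $T=\max_\theta|t^\theta|$. Each of the two differences defining $D$ is continuous in $\tau$ and constant on either side of $[-T,T]$, with value zero on one side. So $D\ge0$, and it is attained at some $\tau\in[-T,T]$.

For the lower bound, take the settlement protocol with pair $(h,l)$, $c=\frac12$ and $b=\Lambda(\frac12,e^{n\delta\tau})$. By Lemma 1,
$$z^\theta\to\Lambda\big(\tfrac12,e^{n\delta\max\{t^\theta,\tau\}}\big)=\frac12+\frac{n\delta}4\big(\tau+(t^\theta-\tau)_+\big)+O(m^2\delta^2).$$
The pair $(l,h)$ with $b=\Lambda(\frac12,e^{-n\delta\tau})$ gives $-\tau+(\tau-t^\theta)_+$ in the parentheses instead. One of these designs achieves the stated expansion.

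For the upper bound, fix any protocol. For $y\in\mathbb R$, let $z(y)$ and $z_W(y)$ be the quantities in (1) when the signal distribution is proportional to $(\pi^0(h)e^y,\pi^0(l))$. Define
$$\phi(y)=\max_W\{z_W(0)+z_W'(0)y\}-z(0).$$
This function is convex and piecewise linear, with $\phi(0)=0$. By Lemmas 2 and 3, it is $m/4$-Lipschitz and
$$|z(y)-z(0)-\phi(y)|\le m^2y^2/8. \tag{8}$$

Apply Proposition 1, and let $k$ be the number of pairs with $\alpha_i(h)>\beta_i(h)$. The $i$th factor in (3) is
$$\max\Big\{1,\frac{\alpha_i(h)e^y+\alpha_i(l)}{\beta_i(h)e^y+\beta_i(l)}\Big\}.$$
It is at most $e^{y_+}$ for these $k$ pairs and at most $e^{(-y)_+}$ for the others. Also $\Lambda(c,e^x)\le c+x/4$ for $x\ge0$. Together with (8), this gives, for every $Y>0$,
$$\phi(Y)\le\frac{kY}4+\frac{m^2Y^2}8,\qquad\phi(-Y)\le\frac{(n-k)Y}4+\frac{m^2Y^2}8.$$

Take $Y=\sqrt{\delta/m}$, which exceeds $2T\delta$ when $m\delta$ is small. By convexity, every slope of $\phi$ on $[-T\delta,T\delta]$ is at most
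$$\frac{\phi(Y)-\phi(T\delta)}{Y-T\delta}\le\frac k4+\omega,\qquad\text{where }\omega=\Big(T+\frac14\Big)m\sqrt{m\delta}.$$
Symmetrically, every such slope is at least $-(n-k)/4-\omega$.

Split $\phi$ at a minimizer on this interval. There it equals a constant plus a nonnegative combination of functions $(y-\delta\tau)_+$ and $(\delta\tau-y)_+$. By the slope bounds, the total weight is at most $n/4+2\omega$. Hence
$$\mathbb E_H\phi(\delta t^\theta)-\mathbb E_L\phi(\delta t^\theta)\le\Big(\frac n4+2\omega\Big)\delta D.$$
Using (8) once more, $U^R\le\frac12+n\delta D/8+O((m\delta)^{3/2})$. ∎

**Proof of Corollary 3.** Give the types $t=0,\dots,r$ the prior $2^{-r}\binom rt$, and call $t$ good when $r-t$ is even. Then $p=\frac12$. The function $(t-r+1)_+$ shows that $D\ge2^{1-r}$. By Theorem 4(iii), $V_3-\frac12$ is at least a positive constant times $\delta$.

For a non-strategic protocol with $N$ states, $\mathbb E_Hz^\theta-\mathbb E_Lz^\theta$ equals $2^{1-r}$ times the $r$th finite difference, with step $\delta$, of its approval probability as a function of the signal's log odds. By Lemmas 2 and 3, this difference is at most $C_r(N\delta)^r$ in absolute value. Matching $V_3$ therefore requires $(N\delta)^r$ to be at least a constant times $\delta$. ∎

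## References

Bates, S., M. I. Jordan, M. Sklar, and J. A. Soloff (2022). "Principal-Agent Hypothesis Testing." arXiv:2205.06812.

Chugg, B., A. Ghosh, and A. Ramdas (2026). "Principal-Agent Hypothesis Testing under Adaptive Experimentation." arXiv:2610.38872.

Dynkin, E. B., and A. A. Yushkevich (1969). *Markov Processes: Theorems and Problems.* Plenum.

Freidlin, M. I., and A. D. Wentzell (1998). *Random Perturbations of Dynamical Systems.* 2nd ed. Springer.

Glazer, J., and A. Rubinstein (2004). "On Optimal Rules of Persuasion." *Econometrica* 72.

Grossman, G. M., and M. L. Katz (1983). "Plea Bargaining and Social Welfare." *American Economic Review* 73.

Hancart, N. (2022). "Designing the Optimal Menu of Tests." Working paper; see also *Essays in Microeconomic Theory*, Chapter 1, PhD thesis, University College London.

Hellman, M. E., and T. M. Cover (1970). "Learning with Finite Memory." *Annals of Mathematical Statistics* 41.

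Hill, T. P., and R. P. Kertz (1983). "Stop Rule Inequalities for Uniformly Bounded Sequences of Random Variables." *Transactions of the American Mathematical Society* 278.

Lakshmanan, K. B., and B. Chandrasekaran (1979). "Compound Hypothesis Testing with Finite Memory." *Information and Control* 40.

Leighton, F. T., and R. L. Rivest (1986). "Estimating a Probability Using Finite Memory." *IEEE Transactions on Information Theory* 32.

Liu, Q., and Y. Miao (2026). "Asymmetric Rationality: Protocol Design and Behavioral Anomalies." arXiv:2510.23951, revision of October 2026.

Managoli, M. A., and V. M. Prabhakaran (2026). "Memory Constrained Adversarial Hypothesis Testing." arXiv:2605.12063.
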